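\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{When Are Clickbait and Quality Complements?\\ Exact Conditions for Heterogeneous Audiences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Creators who compete for engagement-based recommendations can raise their score with quality or with gaming tricks. Immorlica, Jagadeesan and Lucier proved that the two rise together at equilibrium when all users are identical. We extend their theorem to users who differ in their tolerance for gaming, and we determine where it stops. For any finite set of user types, with general costs, utilities and engagement metric, we give a necessary and sufficient condition for the positive correlation. In the linear model with nonpositive baseline utility we treat every distribution of types: the correlation holds for every number of creators exactly when the distribution function of log-tolerance is convex up to an explicit cutoff. Without such conditions the prediction can reverse completely, with correlation coefficients arbitrarily close to $-1$. Our main tool is a condition on costs that is necessary and sufficient for competing creators always to choose the same mix of quality and gaming as a creator without rivals.
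\end{abstract}

\section{Introduction}

A platform that ranks content by engagement rewards two kinds of effort. \textit{Quality} makes content better for users. \textit{Gaming tricks}, such as clickbait, make it worse but attract attention cheaply. \citet{IJL24} model creators who choose both, and their Theorem~3 shows that the two are complements: among content produced at equilibrium, more gaming comes with weakly more quality.

That theorem assumes that all users are identical. A creator then buys just enough quality to keep the user from rejecting her gaming tricks, so all content lies on one increasing curve. When users differ, she has another option, which is to add gaming tricks and let the least tolerant users go. For this case, Proposition~2 of \citet{IJL24} places equilibrium content on a union of increasing curves, one per type, and leaves open how content on different curves compares. We therefore ask:
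\begin{quote}
\textit{For which populations of users do quality and gaming tricks rise together at equilibrium? How badly can the relationship fail for other populations?}
\end{quote}

Our answers allow any number of creators (Section~\ref{sec:corr}).
\begin{itemize}[leftmargin=*]
\item \textbf{Finite type spaces.} In the general model, symmetric equilibria exhibit the positive correlation if and only if some type is \textit{focal}, which is an explicit condition on costs and population shares. The strict form of the condition gives the correlation at every equilibrium (Theorem~\ref{thm:finite}). It holds vacuously for a single type, so the earlier theorem is a special case.
\item \textbf{Arbitrary distributions.} In the linear model with nonpositive baseline utility, the correlation holds for every number of creators if and only if the distribution function of log-tolerance is convex up to a cutoff (Theorem~\ref{thm:convex}). This includes tolerance that is uniform on an interval of any width.
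\item \textbf{Reversal.} With finitely many equally likely types, the Pearson, Spearman and Kendall coefficients can all be arbitrarily close to $-1$ (Theorem~\ref{thm:reversal}).
\end{itemize}
Heterogeneity can also reverse the effect of gaming costs on the quality that users consume (Section~\ref{sec:perf}).

Behind the last three results is a characterization of equilibrium content (Section~\ref{sec:char}). Suppose that the proportional extra cost of satisfying a less tolerant user grows with engagement. Then competition decides how much engagement a creator aims for, but she attains that level exactly as she would if she had no rivals.

\subsection{Related Work}

\paragraph{Competition between content creators.} The closest work is \citet{IJL24}. We use their model, their minimum-investment curves, and their device of describing content by its engagement and the type that it targets. Their explicit equilibria for heterogeneous users require two creators, costless gaming, linear induced costs, and either two types or well-separated types. We are not aware of a later extension of their correlation theorem. Other work studies creators who choose a topic or position \citep{BT18,JGS23} or a scalar quality \citep{GHS26}. \citet{QYX26} study contests with two kinds of effort, where the heterogeneity is in the contestants' abilities.

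\paragraph{All-pay contests and multidimensional bids.} With one user type the game reduces to an all-pay auction, and our arguments against atoms and gaps are the standard ones \citep{BKV96}. Separating the choice of a score from the way it is attained goes back to \citet{C93}, and \citet{HS15} use this in a two-dimensional all-pay contest. In those papers a single decision maker ranks all bids. Here the composition of a bid also determines which users it competes for, and the separation can fail. We recover it through the classical fact that integration preserves likelihood-ratio inequalities \citep{K68}.

\section{Model}\label{sec:model}

We use the model of \citet{IJL24} with costly gaming, as in their Theorem~3. Their types are finitely many and equally likely, while we allow any distribution.

\subsection{Costs, utilities, and engagement}

Content is a pair $w=(q,x)\in\mathbb{R}_{\ge0}^2$ of quality and gaming. The cost $c$ and the engagement metric $M$ are continuously differentiable with strictly positive partial derivatives. They satisfy $c(0)=0$, $c(q,0)\to\infty$ as $q\to\infty$, and $c_x/c_q<M_x/M_q$.

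A user's tolerance $t$ has distribution $\nu$ on a closed set $\T\subseteq\mathbb{R}_{\ge0}$. If $\T$ is unbounded, we assume that $c$ has bounded sublevel sets. Utility $u(w,t)$ is jointly continuous, increases strictly to $\infty$ in $q$, and decreases strictly to $-\infty$ in $x$. Type $t$ \textit{accepts} $w$ if $u(w,t)\ge0$, and in that case all higher types accept $w$ too. Define the \textit{reach} and the \textit{induced cost} by
\[
R(w)=\nu\{t: u(w,t)\ge0\},\qquad C_t(m)=\min\{c(w): u(w,t)\ge0,\ M(w)\ge m\}.
\]
Engagement levels $m$ always range over $(-\infty,\sup M)$. The market is \textit{viable} if $R(w)>c(w)$ for some $w$. We write $a_+=\max(a,0)$.

\subsection{Timing and equilibrium}

Each of $P\ge2$ creators simultaneously chooses content. A user is drawn from $\nu$ and consumes the content with the highest engagement among those she accepts, if there is any. Ties are broken uniformly. A creator's payoff is the probability that her content is consumed, minus its cost.

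For a mixed Nash equilibrium $(\mu_1,\dots,\mu_P)$, let $\pi_i\ge0$ be the payoff of creator $i$. Let $\Sp=\bigcup_i\supp\mu_i$ and $\Sp_+=\Sp\cap\{R>0\}$. We drop the index $i$ for symmetric equilibria.

\begin{definition}
An equilibrium is \emph{monotone} if any $(q,x),(q',x')\in\Sp$ with $x<x'$ satisfy $q\le q'$.
\end{definition}

Theorem~3 of \citet{IJL24} says that every equilibrium is monotone when $|\T|=1$.\footnote{They state it with $x\le x'$. The strict inequality is needed when users reject zero-effort content, since the support can then contain both the origin and a point $(q,0)$ with $q>0$.}

\subsection{Running example}

\begin{example}\label{ex:linear}
The linear model of \citet{IJL24} has $\T\subset(0,\infty)$ and
\[
u(w,t)=q+\alpha-x/t,\qquad M(w)=q+x,\qquad c(w)=q+\gamma x,
\]
with baseline utility $\alpha>-1$ and gaming cost $\gamma\in(0,1)$. Put $y=q+\alpha$ and $v=M(w)+\alpha=y+x$. For $y>0$, put $z=\ln(v/y)\ge0$. Type $t$ accepts exactly when its \emph{log-tolerance} $\ln(1+t)$ is at least $z$. With
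\[
\Phi(z)=\nu\{t:\ln(1+t)<z\},\qquad b(z)=\gamma+(1-\gamma)e^{-z},
\]
the reach is $1-\Phi(z)$ and the cost is $b(z)v-\alpha$. Their difference is
\[
J(v,z)=1+\alpha-\Phi(z)-b(z)v.
\]
When $\alpha\le0$, every pair $v>0$, $z\ge0$ describes some content, and
\begin{equation}\label{eq:lincost}
C_t(m)=-\alpha+\frac{1+\gamma t}{1+t}\,(m+\alpha)_+ .
\end{equation}
\end{example}

\subsection{Equilibrium existence}

\begin{proposition}\label{prop:exist}
A symmetric equilibrium exists for every $\nu$ and every $P\ge2$.
\end{proposition}

Like the proof of \citet{IJL24} for finite type spaces, ours applies a result of \citet{R99}. It appears in Appendix~\ref{app:exist}.

\section{Correlation between quality and gaming tricks}\label{sec:corr}

We first settle finite type spaces in the general model. We then turn to arbitrary distributions in Example~\ref{ex:linear}, and finally show how far the correlation can fall.

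\subsection{Finite type spaces}

Let the types be $t_1<\dots<t_N$, each with positive probability. Write $s_j=\nu[t_j,\infty)$ and $C_j=C_{t_j}$.

\begin{definition}
Let $\omega_k(m)=\min(1,C_k(m)/s_k)$. Type $t_k$ is \emph{focal} if
\begin{equation}\label{eq:focal}
C_j(m)\ \ge\ \min(s_j,s_k)\,\omega_k(m)+(s_j-s_k)_+\qquad\text{for all $j\ne k$ and all $m$}.
\end{equation}
It is \emph{strictly focal} if, in addition, the inequality is strict whenever $C_j(m)>0$.
\end{definition}

To read \eqref{eq:focal}, suppose that all rivals target type $t_k$ and compete their profit away. Engagement $m$ then beats them with probability $\omega_k(m)$. The right side is the audience won by targeting $t_j$ instead.

\begin{theorem}\label{thm:finite}
Let $\T$ be finite. If some type is strictly focal, then every equilibrium is monotone. Moreover, in a viable market the following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
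\item some type is focal;
\item for every $P\ge2$, every symmetric equilibrium is monotone;
\item for some $P\ge2$, some symmetric equilibrium is monotone.
\end{enumerate}
\end{theorem}

In particular, the answer depends neither on the number of creators nor on which symmetric equilibrium is played. In Example~\ref{ex:linear} with $\alpha\ge0$, we have $\gamma m\le C_j(m)\le m$ for $m\ge0$. So $t_1$ is strictly focal whenever its probability exceeds $1-\gamma$, however tolerant the other users are.

\begin{proof}[Proof sketch]
A creator's expected audience is a convex function of her reach with slope at most one. Together with \eqref{eq:focal}, this rules out targeting any type but $t_k$. Conversely, a monotone support is a continuous curve along which reach cannot jump, so all creators target one type. The full proof is in Appendix~\ref{app:finite}.
\end{proof}

\subsection{Arbitrary type distributions}

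With a continuum of types, creators can give up users gradually, and a monotone equilibrium can target many types. In Example~\ref{ex:linear} with $\alpha\le0$, define
\begin{equation}\label{eq:cutoff}
v^*=\max_{z\ge0}\frac{1+\alpha-\Phi(z)}{b(z)},
\end{equation}
and let $z^*$ be the smallest maximizer. It exists because the ratio is upper semicontinuous, is positive at $0$, and has a nonpositive limit. The content $(v^*,z^*)$ has the highest engagement at which a creator without rivals breaks even.

\begin{theorem}\label{thm:convex}
Consider Example~\ref{ex:linear} with $\alpha\in(-1,0]$ and any distribution $\nu$. The following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item $\Phi$ is convex on $[0,z^*]$;
\item for every $P\ge2$, every symmetric equilibrium is monotone;
\item for infinitely many $P$, some symmetric equilibrium is monotone.
\end{enumerate}
If $\alpha<0$ and the maximizer in \eqref{eq:cutoff} is unique, then (i) implies that every equilibrium is monotone.
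\end{theorem}

Condition (i) holds if $\nu$ has a density $g$, supported on an interval on which $(1+t)g(t)$ is nondecreasing. Every uniform distribution of tolerance is of this kind.

\begin{proof}[Proof sketch]
By Theorem~\ref{thm:char} below, equilibrium content maximizes $J(v,\cdot)$. Suppose that $\nu$ has a density $g$ that is continuous at the type $t$ who is just willing to accept. The first-order condition is
\[
q+\alpha=\frac{(1+t)\,g(t)}{1-\gamma},\qquad x=t\,(q+\alpha).
\]
This marginal type rises with engagement, so quality traces out the density of log-tolerance. As $P$ grows, the top of the support approaches $v^*$. Appendix~\ref{app:convex} gives the proof, which needs no density.
\end{proof}

Positive baseline utility behaves differently. The next result covers every $P\ge2$ in the watch-time model of \citet[Example~2]{IJL24}, which is equivalent to $\alpha=1$.

\begin{theorem}\label{thm:positive}
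Consider Example~\ref{ex:linear} with $\alpha\ge1/P$ and differentiable $\Phi$. A symmetric equilibrium is monotone if and only if all content in its support has zero quality.
\end{theorem}

\begin{proof}[Proof sketch]
A monotone support with positive quality must lose users continuously as it nears its top. There, a creator gains by cutting quality and giving up the marginal users slightly earlier. See Appendix~\ref{app:positive}.
\end{proof}

\subsection{Reversal of the correlation}

One might hope that a non-monotone equilibrium still shows a positive correlation on average. This fails already for finitely many equally likely types. For independent draws $(q_i,x_i)$, Kendall's coefficient is $\mathbb{E}[\sgn(x_1-x_2)\sgn(q_1-q_2)]$ and Spearman's is $3\,\mathbb{E}[\sgn(x_1-x_2)\sgn(q_1-q_3)]$.

\begin{theorem}\label{thm:reversal}
Consider Example~\ref{ex:linear} with any $\alpha\in(-1,0]$, $\gamma\in(0,1)$ and $P\ge2$. For every $\xi>0$ there is a finite set of equally likely types with the following property. At every symmetric equilibrium, the Pearson, Spearman and Kendall coefficients of $(q,x)$, conditional on $R>0$, are all below $-1+\xi$.
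\end{theorem}

The conditioning removes only creators who opt out, and it is vacuous when $\alpha=0$.

\begin{proof}[Proof sketch]
We choose the types so that the support is a fine sawtooth. Each tooth rises, but the teeth follow a falling line, and no short range of engagement has much probability. See Appendix~\ref{app:reversal}.
\end{proof}

\section{Quality consumed at equilibrium}\label{sec:perf}

For identical users in Example~\ref{ex:linear}, Theorem~4 of \citet{IJL24} shows that the expected quality of consumed content falls as gaming becomes more costly. With heterogeneous users it can rise by an arbitrarily large factor.

\begin{proposition}\label{prop:quality}
Consider Example~\ref{ex:linear} with $\alpha=0$ and $\nu[t,\infty)=(2/(1+t))^\lambda$ for $t\ge1$, where $0<\lambda<1/2$. At every symmetric equilibrium, expected consumed quality is at most $2\lambda$ if $\gamma\le1/2$, and exceeds $1/4$ if $\gamma=1-\lambda$.
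\end{proposition}

When gaming is cheap, creators prefer losing their least tolerant users to compensating them with quality. When it is expensive, they keep everyone. The proof is in Appendix~\ref{app:quality}.

\section{Characterization of equilibrium content}\label{sec:char}

A creator without rivals earns $R(w)-c(w)$. The \textit{stand-alone set} consists of her optimal choices when she must meet an engagement target:
\[
\Gamma=\{w:\ R(w)-c(w)\ge R(w')-c(w')\text{ for all $w'$ with }M(w')\ge M(w)\}.
\]
It does not depend on $P$ or on any strategy.

\begin{definition}
A family of functions $(C_t)_{t\in\T}$ has a \emph{rising premium} if
\[
C_t(m)\,C_{t'}(m')\le C_t(m')\,C_{t'}(m)\qquad\text{for all $t<t'$ and $m<m'$}.
\]
\end{definition}

In words, the ratio $C_t/C_{t'}$ is nondecreasing in engagement. By \eqref{eq:lincost}, this holds in Example~\ref{ex:linear} with $\alpha\le0$, both for $(C_t)$ and for $(C_t+\alpha)$. For $\alpha=0$ it continues to hold with nonlinear costs $\phi(q+\gamma x)$ whenever $a\phi'(a)/\phi(a)$ is nondecreasing.

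\begin{theorem}\label{thm:char}
Fix $c$, $M$, $u$ and $\T$. The following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item the induced costs have a rising premium;
\item for every distribution $\nu$ on $\T$, every positive rescaling of $c$, and every $P\ge2$, every symmetric equilibrium satisfies $\Sp_+\subseteq\Gamma$.
\end{enumerate}
Moreover, suppose that for some $\kappa\ge0$ the functions $C_t-\kappa$ are nonnegative and have a rising premium. Then at every equilibrium, each creator with $\pi_i+\kappa>0$ satisfies $\supp\mu_i\cap\{R>0\}\subseteq\Gamma$.
\end{theorem}

\begin{proof}[Proof sketch]
Less tolerant users accept fewer rivals. So adding them multiplies a creator's audience by more when her engagement is low than when it is high. Under a rising premium, adding them multiplies her cost by less when her engagement is low. Reach therefore falls with engagement across the support. It follows that the users just beyond a creator's reach reject everything that outranks her, and she values them as if she had no rivals. The full proof is in Appendix~\ref{app:char}.
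\end{proof}

\section{Discussion}

Complementarity between quality and gaming survives substantial heterogeneity, but it depends on the shape of the audience. The same costs and the same ranking rule can produce a perfectly increasing relationship for one population and an almost perfectly decreasing one for another. An observed correlation is therefore evidence about users as well as about creators.

Two questions remain. In Example~\ref{ex:linear} with $\alpha>0$, we cover finite type spaces, and differentiable $\Phi$ when $P\ge1/\alpha$, but not the remaining cases. Also, our necessary conditions concern symmetric equilibria, and we do not determine whether an asymmetric equilibrium can be monotone when they fail.

\appendix

\section{Auxiliary definitions and lemmas}

Let $f_t(x)=\min\{q\ge0:u((q,x),t)\ge0\}$. The \textit{curve of type $t$} is $\{(f_t(x),x):x\ge0\}$, and $m_t=M(f_t(0),0)$ is the engagement at its start. The first lemma is essentially from \citet[Appendix~A]{IJL24}.

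\begin{lemma}\label{lem:cost}
The function $f_t$ is continuous, nondecreasing and unbounded. The minimum defining $C_t(m)$ is attained at a unique point, which lies on the curve of type $t$. The function $C_t$ is continuous, constant for $m\le m_t$, and strictly increasing for $m\ge m_t$.
\end{lemma}
\begin{proof}
The assumptions on $u$ make $f_t$ nondecreasing and unbounded. It is continuous because $\{f_t\le q\}=\{x:u((q,x),t)\ge0\}$ is closed and, for $q>0$, $\{f_t<q\}=\{x:u((q,x),t)>0\}$ is open. Acceptable content with cost at most a given constant therefore forms a compact set. The problem is feasible since quality can be added, so the minimum is attained.

If $q>f_t(x)$, take a small step in direction $(-\theta,1)$, where $c_x/c_q<\theta<M_x/M_q$. This lowers cost, raises engagement and preserves acceptance. So every minimizer is on the curve. Along the curve, $c$ and $M$ are continuous and strictly increasing in $x$, which gives the remaining claims.
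\end{proof}

For $r\in(0,1]$, let $t(r)=\max\{t\in\T:\nu[t,\infty)\ge r\}$. If $r$ is uniform, then $t(r)$ has law $\nu$. The types accepting $w$ form a closed upper subset of $\T$, so $t(r)$ accepts $w$ exactly when $R(w)\ge r$. In particular, $R$ is upper semicontinuous (u.s.c.). Write $C(s,m)=C_{t(s)}(m)$, which is nondecreasing in both arguments. Given an equilibrium, define
\[
G_j(r,m)=1-\mu_j(R\ge r,\ M>m),\qquad W_i=\prod_{j\ne i}G_j,\qquad H_i(s,m)=\int_0^sW_i(r,m)\,dr.
\]
Thus $H_i(s,m)$ is the audience of creator $i$ at reach $s$ and engagement $m$ if she wins all ties. The function $W_i$ takes values in $[0,1]$, is nondecreasing in both arguments, and is right-continuous in $m$. Hence $H_i$ is nondecreasing and u.s.c., and for $0<s<s'$,
\begin{equation}\label{eq:convexH}
H_i(s',m)-H_i(s,m)\le s'-s,\qquad H_i(s,m)/s\le H_i(s',m)/s'.
\end{equation}
Call $w\in\Sp$ \textit{unchallenged} if no point of $\Sp$ has both larger reach and larger engagement.

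\begin{lemma}\label{lem:eq}
At every equilibrium:
\begin{enumerate}[label=(\alph*),nosep]
\item $H_i(R(w),M(w))\le c(w)+\pi_i$ for all $w$, with equality on $\supp\mu_i$. Also $H_i\le C+\pi_i$.
\item Let $w\in\supp\mu_i$ and $s=R(w)$. If $s=0$, then $w=0$ and $\pi_i=0$. If $s>0$, then $c(w)=C(s,M(w))$ and $w$ is on the curve of type $t(s)$. The set $\Sp$ is compact.
\item Every unchallenged point belongs to $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The number $H_i(R(w),M(w))$ is at least the true audience of $w$, and at most that of $w+(\epsilon,0)$ for any $\epsilon>0$. Letting $\epsilon\to0$ gives the inequality. Since $\mu_i$-almost every $w$ earns $\pi_i$, equality holds almost surely. By upper semicontinuity the equality set is closed, so it contains the support. Applying the inequality to the minimizer defining $C(s,m)$ gives $H_i\le C+\pi_i$.

(b) If $s=0$, then $c(w)+\pi_i=0$. If $s>0$, then (a) gives $c(w)\le C(s,M(w))$, so $w$ is the minimizer in Lemma~\ref{lem:cost}. Finally, $\Sp$ is a closed subset of the bounded set $\{0\}\cup\{R>0,\,c\le1\}$.

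(c) Let $w\in\supp\mu_i$ be unchallenged, with reach $s$ and engagement $m$. Then $W_i(r,m)=1$ for $r>s$. Since $W_i\le1$ everywhere, $H_i(s',m)\ge H_i(s,m)+s'-s$ for all $s'\in[0,1]$. If $M(w')\ge m$, then by (a),
\[
c(w')+\pi_i\ge H_i(R(w'),m)\ge c(w)+\pi_i+R(w')-R(w).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sym}
At every symmetric equilibrium $\mu$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\mu(R>0,\,M=m)=0$ for all $m$. Hence every Borel set $B\subseteq\Sp_+$ of positive measure contains a point $w$ with $\mu(B\cap\{M>M(w)\})>0$.
\item If $w\in\Sp$ has $x>0$, then $M(w)$ is a limit of strictly smaller values in $M(\Sp_+)$.
\item If the market is viable, then $\mu(\Sp_+)>0$.
\item If $\mu$ is monotone, then $M$ is injective on $\Sp$, and both coordinates of its inverse are continuous and nondecreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise some set $\{R\ge r,\,M=m\}$ with $r>0$ has mass $p>0$. Content in this set loses audience at least $rp^{P-1}(1-1/P)$ to ties. By Lemma~\ref{lem:eq}(a) it earns less than $\pi$, a contradiction. If the second claim failed, $M$ would be almost surely constant on $B$.

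(b) Let $s=R(w)$ and $m=M(w)$. Then $s>0$ and $m>m_{t(s)}$, so for every $\epsilon>0$,
\[
H(s,m-\epsilon)\le C(s,m-\epsilon)+\pi<C(s,m)+\pi=H(s,m).
\]
Thus $\mu(R>0,\ m-\epsilon<M\le m)>0$, and (a) applies.

(c) Otherwise $\pi=0$ and $H(s,m)=s$, so Lemma~\ref{lem:eq}(a) gives $R\le c$ everywhere.

(d) Any two points of $\Sp$ are comparable coordinatewise, $M$ is continuous and strictly increasing in each coordinate, and $\Sp$ is compact.
\end{proof}

\begin{lemma}\label{lem:ratio}
For $r<r'$ and $m<m'$,
\begin{equation}\label{eq:ratio}
W_i(r,m)\,W_i(r',m')\le W_i(r',m)\,W_i(r,m').
\end{equation}
If the equilibrium is symmetric, $0<s<s'$, and $\mu(0<R<s',\ m<M\le m')>0$, then
\[
H(s,m)\,H(s',m')<H(s',m)\,H(s,m').
\]
\end{lemma}
\begin{proof}
Let $d_j(r)=\mu_j(R\ge r,\ m<M\le m')=G_j(r,m')-G_j(r,m)$, which is nonincreasing in $r$. Then
\[
G_j(r',m)G_j(r,m')-G_j(r,m)G_j(r',m')=d_j(r)G_j(r',m')-d_j(r')G_j(r,m')\ge0.
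\]
This is strict if $d_j(r)>d_j(r')$, because then $G_j(r',m')\ge G_j(r,m')\ge d_j(r)>0$. Multiplying over $j\ne i$ gives \eqref{eq:ratio}. In the symmetric case, the hypothesis gives $d(r)>d(r')$ for all $r$ near $0$ and all $r'$ just below $s'$, so \eqref{eq:ratio} is strict there. Integrate \eqref{eq:ratio} over $(r,r')\in(0,s)\times(s,s')$ and add $H(s,m)H(s,m')$ to both sides.
\end{proof}

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

Let $U(\mu';\mu)$ be the payoff from $\mu'$ when all rivals play $\mu$. By Corollary~5.3 of \citet{R99}, a symmetric game with a compact metric action space and bounded measurable payoffs has a symmetric mixed equilibrium under two conditions, both in the weak topology:
\begin{enumerate}[label=(\arabic*),nosep]
\item $U(\mu;\mu)$ is u.s.c.\ in $\mu$;
\item for all $\mu',\mu$ and $\epsilon>0$, some strategy earns at least $U(\mu';\mu)-\epsilon$ against every $\tilde\mu$ in a neighborhood of $\mu$.
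\end{enumerate}
Restrict actions to the compact closure $X$ of $\{0\}\cup\{R>0,\,c\le2\}$. All other actions have negative payoff, so it suffices to find an equilibrium on $X$. We have
\[
U(\mu;\mu)=\frac1P\int_0^1\Big(1-\big(1-\mu(R\ge r)\big)^P\Big)dr-\int c\,d\mu.
\]
The sets $\{R\ge r\}$ are closed, so the portmanteau theorem and Fatou's lemma give (1).

For (2), choose $w$ with $U(w;\mu)\ge U(\mu';\mu)$. If $U(w;\mu)\le0$, use the origin. Otherwise $w'=w+(\eta,0)$ is in $X$ for small $\eta>0$, and
\[
U(w';\tilde\mu)\ge\int_0^{R(w)}\big(1-\tilde\mu(R\ge r,\ M\ge M(w'))\big)^{P-1}dr-c(w').
\]
The right side is lower semicontinuous in $\tilde\mu$. At $\tilde\mu=\mu$ it is at least $U(w;\mu)-(c(w')-c(w))$. Taking $\eta$ small gives (2). \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\paragraph{A focal type implies monotonicity.} Let $t_k$ be focal and consider any equilibrium. The curve of type $t_k$, together with the origin, is a closed monotone set. By Lemma~\ref{lem:eq}(b), it suffices to show that almost all nonzero content has reach $s_k$. Lemma~\ref{lem:eq}(a) gives
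\[
H_i(s_k,m)\le\min(s_k,\,C_k(m)+\pi_i)\le s_k\omega_k(m)+\pi_i.
\]
Let $w\in\supp\mu_i$ have engagement $m$ and reach $s_j$, where $j\ne k$. We apply \eqref{eq:convexH}, this bound, and \eqref{eq:focal} in turn. If $s_j>s_k$, then
\[
C_j(m)+\pi_i=H_i(s_j,m)\le H_i(s_k,m)+s_j-s_k\le s_k\omega_k(m)+s_j-s_k+\pi_i\le C_j(m)+\pi_i.
\]
If $s_j<s_k$, then
\[
C_j(m)+\pi_i=H_i(s_j,m)\le\frac{s_j}{s_k}H_i(s_k,m)\le s_j\omega_k(m)+\pi_i\le C_j(m)+\pi_i.
\]
In both cases equality holds throughout. If $t_k$ is strictly focal, this forces $c(w)=C_j(m)=0$, so $w=0$. This proves the first assertion.

Now suppose that $t_k$ is focal and the equilibrium is symmetric. In the first case, equality forces $W(r,m)=1$ for $r>s_k$, so $\mu(R>s_k,\,M>m)=0$. In the second case, it forces $W(\cdot,m)$ to be constant on $(0,s_k)$, so $\mu(0<R<s_k,\,M>m)=0$. By Lemma~\ref{lem:sym}(a), both $\Sp\cap\{R>s_k\}$ and $\Sp\cap\{0<R<s_k\}$ are null. Thus (i) implies (ii). By Proposition~\ref{prop:exist}, (ii) implies (iii).

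\paragraph{Monotonicity implies a focal type.} Let $\mu$ be a monotone symmetric equilibrium. Only finitely many points of $\Sp_+$ have $x=0$, and they are null by Lemma~\ref{lem:sym}(a). By Lemma~\ref{lem:sym}(c), $\Sp$ has points with $x>0$. Let $\underline m$ and $\overline m$ be the infimum and supremum of their engagement. By parts (b) and (d) of that lemma and compactness, $\underline m<\overline m=\max M(\Sp)$, and each $m\in[\underline m,\overline m]$ is the engagement of exactly one $w(m)\in\Sp$. This point is continuous in $m$ and has $x>0$ for $m>\underline m$.

We claim that reach is constant on $(\underline m,\overline m]$. Otherwise, since reach takes finitely many values, there is a sequence $m_n\to m$ in this interval with $R(w(m_n))=s\ne s'=R(w(m))$. Upper semicontinuity of $R$ and $H$ gives $s<s'$ and
\[
H(s,m)\ge c(w(m))+\pi=H(s',m)>0.
\]
This contradicts \eqref{eq:convexH}. So almost all content with positive reach has one reach $s_k$.

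Let $F(m)=1-\mu(R>0,\,M>m)$, which is continuous. Then
\begin{equation}\label{eq:Hfocal}
H(s_j,m)=\min(s_j,s_k)F(m)^{P-1}+(s_j-s_k)_+,
\end{equation}
and $s_kF^{P-1}=C_k+\pi$ on $[\underline m,\overline m]$. Either $F(\underline m)=0$, or content with zero reach has positive mass. In both cases $\pi=0$. For $m\le\underline m$,
\[
C_k(m)\ge s_kF(m)^{P-1}=s_kF(\underline m)^{P-1}=C_k(\underline m)\ge C_k(m).
\]
For $m\ge\overline m$, we have $F(m)=1$ and $C_k(m)\ge s_k$. Hence $F^{P-1}=\omega_k$ everywhere. By \eqref{eq:Hfocal}, the inequality $H(s_j,m)\le C_j(m)$ is exactly \eqref{eq:focal}. \qed

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

\paragraph{(i) implies (ii).} A rising premium is preserved by rescaling. Let $K=C+\pi$. We first show that for $0<s<s'$ and $m<m'$,
\begin{equation}\label{eq:K}
K(s',m)\,K(s,m')\le K(s,m)\,K(s',m').
\end{equation}
Put $A=C(s,m)$, $B_1=C(s',m)$, $B_2=C(s,m')$ and $D=C(s',m')$. By (i), $B_1B_2\le AD$. Since $(D-B_1)(D-B_2)\ge0$, we get $D(B_1+B_2)\le D(A+D)$. Hence $B_1+B_2\le A+D$, which is trivial if $D=0$. Expanding both sides of \eqref{eq:K} now proves it.

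By Lemma~\ref{lem:eq}(c), it suffices to show that every point of $\Sp_+$ is unchallenged. If not, there is $w'\in\Sp$, with reach $s'$ and engagement $m'$, such that $B=\Sp_+\cap\{R<s',\,M<m'\}$ is nonempty. The set $B$ is relatively open in $\Sp$, because $R$ is u.s.c.\ and $\Sp\setminus\Sp_+\subseteq\{0\}$. So $\mu(B)>0$. By Lemma~\ref{lem:sym}(a), some $w\in B$, with reach $s$ and engagement $m$, has $\mu(B\cap\{M>m\})>0$. Lemmas~\ref{lem:eq} and~\ref{lem:ratio} give
\[
K(s,m)K(s',m')=H(s,m)H(s',m')<H(s',m)H(s,m')\le K(s',m)K(s,m'),
\]
which contradicts \eqref{eq:K}.

\paragraph{(ii) implies (i).} Suppose that $C_t(m_1)C_{t'}(m_2)>C_t(m_2)C_{t'}(m_1)$ for some $t<t'$ and $m_1<m_2$. We may assume $m_2>m_t$, since otherwise raising $m_2$ to just above $m_t$ preserves the inequality. Rescale $c$ so that $C_t(m_2)=1$. Then $C_t(m)<1$ for $m<m_2$, and
\[
\rho:=\inf\{C_{t'}(m)/C_t(m):\ m\le m_2,\ C_t(m)>0\}<C_{t'}(m_2)\le1.
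\]
It follows that $C_t(m)-C_{t'}(m)<1-\rho$ for every $m\le m_2$. This difference is continuous and is constant for $m\le M(0)$, so it attains its maximum on $m\le m_2$. Hence there is $s>\rho$ with
\begin{equation}\label{eq:gap}
C_t(m)-C_{t'}(m)<1-s\qquad\text{for all }m\le m_2.
\end{equation}
In particular, $0<s<C_{t'}(m_2)\le1$.

Give type $t'$ probability $s$ and type $t$ probability $1-s$. The market is viable because $C_t(m_1)<1$. Type $t$ is not focal because $s>\rho$. Type $t'$ is not focal, because that would require $C_t(m_1)\ge\min(1,\,C_{t'}(m_1)+1-s)$. Take a symmetric equilibrium. By Theorem~\ref{thm:finite} it is not monotone, so its support contains a point $w$ with reach $s$. Its engagement $m$ satisfies $C_{t'}(m)=c(w)\le s$, so $m<m_2$. Now \eqref{eq:gap} gives $1-C_t(m)>R(w)-c(w)$. Thus $w\notin\Gamma$, and (ii) fails.

\paragraph{Asymmetric equilibria.} Put $D=C-\kappa$, $\eta=\pi_i+\kappa>0$ and $K=C+\pi_i=D+\eta$. Let $w\in\supp\mu_i$ have reach $s>0$ and engagement $m$. Again it suffices to show that $w$ is unchallenged. Suppose not, so that
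\[
m^*:=\sup\{M(w'):w'\in\Sp,\ R(w')>s\}>m.
\]
Since $\Sp$ is compact, $m^*<\sup M$. For $r'>s$ we have $W_i(r',m^*)=1$. Integrating \eqref{eq:ratio} over $r\in(0,s)$ gives $H_i(s,m)\le W_i(r',m)H_i(s,m^*)$. By Lemma~\ref{lem:eq},
\[
W_i(r',m)\ge\lambda:=K(s,m)/K(s,m^*)>0\qquad\text{for all }r'>s.
\]
Take any $w'\in\supp\mu_j$ with reach $s'>s$ and engagement $m'>m$. Let $\Delta(\cdot)=C(s',\cdot)-C(s,\cdot)$. Lemma~\ref{lem:eq}, applied to creators $i$ and $j$, gives
\[
\Delta(m)\ge H_i(s',m)-H_i(s,m)\ge\lambda(s'-s),\qquad \Delta(m')\le H_j(s',m')-H_j(s,m')\le s'-s.
\]
The rising premium for $D$ says that $\Delta(m)D(s,m')\le\Delta(m')D(s,m)$. Hence $\lambda D(s,m')\le D(s,m)$. Letting $m'\to m^*$ yields
\[
(D(s,m)+\eta)\,D(s,m^*)\le D(s,m)\,(D(s,m^*)+\eta).
\]
Since $\eta>0$, this means $C(s,m^*)\le C(s,m)$. But $m^*>m\ge m_{t(s)}$, which contradicts Lemma~\ref{lem:cost}. \qed

\section{Proofs for the running example}

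Throughout this appendix we measure engagement by $v=m+\alpha$, including in the arguments of $C$, $G$, $W$ and $H$.

\begin{lemma}\label{lem:interval}
At a symmetric equilibrium of Example~\ref{ex:linear}, the values of $v$ on $\Sp_+$ form an interval $[\alpha_+,\hat v]$ with $\alpha_+<\hat v\le(1+\alpha)/\gamma$. Points of $\Sp_+$ with $v>\alpha_+$ have $x,y>0$. A point with $v=\hat v$ satisfies $R-c=\pi<1/P$.
\end{lemma}
\begin{proof}
The curve of every type starts at $((-\alpha)_+,0)$, where $v=\alpha_+$, and its other points have $x,y>0$. The starting point has reach $1$ and cost below $1$, so the market is viable. The set $\Sp_+=\Sp\cap\{q\ge(-\alpha)_+\}$ is compact. Lemma~\ref{lem:sym}(a)--(c) now shows that the values of $v$ form a nondegenerate interval starting at $\alpha_+$. The upper bound follows from $\gamma v-\alpha\le c\le1$. At the top, $H(s,\hat v)=s$. Finally, each creator has expected audience at most $1/P$ and positive expected cost.
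\end{proof}

When $\alpha\le0$, Theorem~\ref{thm:char} shows that at a symmetric equilibrium
\begin{equation}\label{eq:opt}
\text{every $(v,z)\in\Sp_+$ with $v>0$ satisfies }J(v,z)=\max_{\zeta\ge0}J(v,\zeta).
\end{equation}
When $\alpha<0$, the same holds at every equilibrium, by taking $\kappa=-\alpha$.

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Let $0<v<v'$, and let $z$ and $z'$ maximize $J(v,\cdot)$ and $J(v',\cdot)$. The two optimality conditions give
\begin{equation}\label{eq:cross}
(1-\gamma)\,v\,(e^{-z}-e^{-z'})\le\Phi(z')-\Phi(z)\le(1-\gamma)\,v'\,(e^{-z}-e^{-z'}).
\end{equation}
In particular, $z\le z'$. Also, $J(v^*,\cdot)\le0$, with equality exactly at the maximizers in \eqref{eq:cutoff}. Equilibrium content has $R\ge c$, so $v\le v^*$ on $\Sp_+$.

\paragraph{(i) implies (ii).} Let $\Lambda$ be the set of content $(v,z)$ such that $v>0$, $z\le z^*$, and $z$ maximizes $J(v,\cdot)$. Take two points of $\Lambda$. If $z=z'$, then $y$ and $x$ are both proportional to $v$, so the points are comparable coordinatewise. If $z<z'$, the one-sided first-order conditions and convexity give
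\[
(1-\gamma)y\le\Phi'_+(z)\le\Phi'_-(z')\le(1-\gamma)y'.
\]
So $y\le y'$ and $x=y(e^z-1)\le x'$. Thus $\Lambda$ is monotone. It stays monotone when we add the origin and the point $(q,x)=(-\alpha,0)$ and take the closure.

By \eqref{eq:opt}, and by \eqref{eq:cross} with $(v',z')=(v^*,z^*)$, every point of $\Sp_+$ with $0<v<v^*$ is in $\Lambda$. At a symmetric equilibrium the level $v=v^*$ is null, so the equilibrium is monotone. If $\alpha<0$ and the maximizer is unique, then at any equilibrium the points with $v=v^*$ are also in $\Lambda$. This proves the last assertion of the theorem. By Proposition~\ref{prop:exist}, (ii) implies (iii).

\paragraph{(iii) implies (i).} Fix a monotone symmetric equilibrium. By Lemmas~\ref{lem:sym}(d) and~\ref{lem:interval}, its support defines continuous functions $y(v)$ and $z(v)$ on $(0,\hat v]$. The first is nondecreasing by monotonicity, and the second by \eqref{eq:cross}. We can rewrite \eqref{eq:cross} as
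\[
(1-\gamma)\,y\,(1-e^{-(z'-z)})\le\Phi(z')-\Phi(z)\le(1-\gamma)\,y'\,(e^{z'-z}-1).
\]
Moreover, $J(v,z(v))\ge J(v,0)$ gives $\Phi(z(v))\le(1-\gamma)v$, which tends to $0$ with $v$. Summing over finer and finer partitions therefore yields the Stieltjes integral
\[
\Phi(z(v))=(1-\gamma)\int_0^vy(a)\,dz(a).
\]
So $\Phi$ vanishes on $[0,z(0+)]$, and on $[z(0+),z(\hat v)]$ it is the integral of a nonnegative nondecreasing function. Hence $\Phi$ is convex on $[0,\hat z]$, where $\hat z=z(\hat v)$.

Now let $P\to\infty$ along the sequence in (iii). By Lemma~\ref{lem:interval} and \eqref{eq:opt},
\[
1/P>J(\hat v,\hat z)\ge J(\hat v,z^*)=b(z^*)(v^*-\hat v)\ge0.
\]
So $\hat v\to v^*$. Since $J$ is u.s.c., every finite limit point $\zeta$ of $\hat z$ has $J(v^*,\zeta)\ge0$, and hence $\zeta\ge z^*$. Thus $\Phi$ is convex on $[0,z^*)$. By left-continuity it is convex on $[0,z^*]$. \qed

\subsection{Proof of Theorem~\ref{thm:positive}}\label{app:positive}

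A support with zero quality is monotone. Conversely, suppose that a monotone symmetric equilibrium has positive quality somewhere. By Lemmas~\ref{lem:sym}(d) and~\ref{lem:interval}, its support is a continuous curve $z(v)$ for $v\in[\alpha,\hat v]$. Here $z(\alpha)=0$, $z(v)>0$ for $v>\alpha$, and $q>0$ on some interval $(v_0,\hat v]$. Let $s(v)=1-\Phi(z(v))>0$ and $\hat z=z(\hat v)$.

\paragraph{Step 1: $z$ is strictly increasing on $(v_0,\hat v]$.} Call $v$ a \textit{record} if $z(v')\ge z(v)$ for all $v'>v$. The content at a record is unchallenged. By Lemma~\ref{lem:eq}(c), $z(v)$ then maximizes $J(v,\cdot)$ over the feasible range $[0,\ln(v/\alpha)]$. So every record $v>\alpha$ satisfies
\begin{equation}\label{eq:foc}
\Phi'(z(v))\le(1-\gamma)\,v\,e^{-z(v)},\qquad\text{with equality if }q>0.
\end{equation}
Suppose that $v_0<v'<v''$ and $z(v'')\le z(v')$. Let $v_2>v'$ be the last minimizer of $z$ on $[v',\hat v]$. Let $v_1$ be the last point of $[\alpha,v']$ with $z(v_1)\le z(v_2)$. Then $z(v_1)=z(v_2)>0$, and both points are records. Since $q>0$ at $v_2$, \eqref{eq:foc} gives $v_2\le v_1$, a contradiction. Hence $z$ is strictly increasing on $(v_0,\hat v]$, and \eqref{eq:foc} holds there with equality.

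\paragraph{Step 2: a profitable deviation.} By Lemma~\ref{lem:interval}, $b(\hat z)\hat v=s(\hat v)+\alpha-\pi>s(\hat v)$. By continuity, we can fix $\theta>1$ and then $v\in(v_0,\hat v)$ close to $\hat v$ such that
\[
ve^{-\hat z}>\alpha,\qquad\theta v>\hat v,\qquad b(z(v'))\,v'\ge\theta\,s(v')\quad\text{for all }v'\in[v,\hat v].
\]
Take $v'\in(v,\hat v]$, and let $p$ be the probability of engagement in $(v,v']$. The first condition makes the content $(v,z(v'))$ feasible. So Lemma~\ref{lem:eq}(a) gives
\[
b(z(v'))(v'-v)\le H(s(v'),v')-H(s(v'),v)\le s(v')(P-1)p.
\]
Therefore $(P-1)p\ge\theta(v'-v)/v'>(v'-v)/v\ge\ln(v'/v)$. All equilibrium content with engagement in $(v,v']$ has reach at least $s(v')$. Hence
\[
W(s(v'),v)\le(1-p)^{P-1}\le e^{-(P-1)p}<v/v'.
\]
Combining this with equality in \eqref{eq:foc} at $\zeta=z(v')$ gives
\begin{align*}
H(s(v),v)-H(s(\hat v),v)&=\int_{z(v)}^{\hat z}W(1-\Phi(\zeta),v)\,\Phi'(\zeta)\,d\zeta\\
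&<\int_{z(v)}^{\hat z}(1-\gamma)\,v\,e^{-\zeta}\,d\zeta=\big(b(z(v))-b(\hat z)\big)v.
\end{align*}
Moving from $(v,z(v))$ to $(v,\hat z)$ thus saves more in cost than it loses in audience. This contradicts Lemma~\ref{lem:eq}(a). \qed

\subsection{Proof of Theorem~\ref{thm:reversal}}\label{app:reversal}

\paragraph{The types.} Let $N$ be large, and put
\[
L=\frac2\gamma,\qquad\epsilon=N^{-1/2},\qquad\eta=\frac1{(1-\gamma)N},\qquad\theta=1-\frac{\eta}{\epsilon L},\qquad\beta_i=N^{-1/4}\,\theta^{1-i}.
\]
Let $n$ be the first index with $\beta_n>1/\gamma$. Since $1-\theta$ is of order $N^{-1/2}$, we have $n=O(\sqrt N\log N)$. So for large $N$, $n\le N/2$ and $\beta_n<L$. For $i\le n$, let $a_i=\epsilon(L/\beta_i-1)$. Then $1>a_1>\dots>a_n>0$, and $a_i-a_{i+1}=\eta/\beta_i$ for $i<n$. Extend this to a strictly decreasing positive sequence $a_1,\dots,a_N$ with $a_i-a_{i+1}<\gamma\eta$ for $i\ge n$. The types are $t_i=1/a_i-1$, each with probability $1/N$.

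\paragraph{The support.} Fix any symmetric equilibrium. A point of $\Sp_+$ with reach $s_i$ lies on the curve of type $t_i$, so $y=a_iv$. It also has $v\le1/\gamma$. At fixed $v$, moving from the curve of $t_i$ to that of $t_{i+1}$ changes $J$ by
\[
(1-\gamma)(a_i-a_{i+1})v-1/N.
\]
This equals $(v/\beta_i-1)/N$ for $i<n$, and it is negative for $i\ge n$. By \eqref{eq:opt}, the point has $i\le n$ and $v\le\beta_i$, and also $v\ge\beta_{i-1}=\theta\beta_i$ if $i\ge2$. (The point with $v=0$ has $i=1$.) Since $y/\epsilon=Lv/\beta_i-v$, every point of $\Sp_+$ satisfies $R\ge1/2$ and
\begin{equation}\label{eq:line}
0\le\frac y\epsilon\le L,\qquad|x-v|\le\epsilon L,\qquad\Big|\frac y\epsilon-(L-v)\Big|\le L(1-\theta)\ \text{ if }v>N^{-1/4}.
\end{equation}

\paragraph{Engagement does not concentrate.} Let $0\le v<v'$, and let $p$ be the probability of positive reach and engagement in $(v,v']$. If $p>0$, Lemma~\ref{lem:interval} provides a point of $\Sp_+$ with engagement $v$ and some reach $s\ge1/2$. For $r\le1/2$ we have $G(r,v')=G(r,v)+p$, so $W(r,v')-W(r,v)\ge p^{P-1}$. By Lemma~\ref{lem:eq} and \eqref{eq:lincost},
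\begin{equation}\label{eq:spread}
\tfrac12\,p^{P-1}\le H(s,v')-H(s,v)\le C(s,v')-C(s,v)\le v'-v.
\end{equation}
Also, if $\mu(R=0)>0$, then $\pi=0$ and $\mu(R=0)^{P-1}\le H(1,0)\le C(1,0)=-\alpha$. So $\mu(R>0)\ge1-(-\alpha)^{1/(P-1)}>0$ for every $N$.

\paragraph{The limit.} Choose any symmetric equilibrium for each $N$, and condition on $R>0$. Every subsequence has a further subsequence along which $v$ converges in distribution to some $V$ on $[0,1/\gamma]$. By \eqref{eq:spread} and Lemma~\ref{lem:sym}(a), $V$ has no atoms. By \eqref{eq:line}, the uniformly bounded pair $(x,y/\epsilon)$ converges in distribution to $(V,L-V)$. All three coefficients equal $-1$ at this limit. They are continuous there, because its marginals have positive variance and no atoms. They are also unchanged when $q$ is replaced by $y/\epsilon=(q+\alpha)/\epsilon$. So they tend to $-1$ for every choice of equilibria, which proves the theorem. \qed

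\subsection{Proof of Proposition~\ref{prop:quality}}\label{app:quality}

Let $z_0=\ln2$. For $v>0$, the function $J(v,\cdot)$ is strictly increasing on $[0,z_0]$. For $z\ge z_0$, its right derivative is
\[
(1-\gamma)\,v\,e^{-z}-\lambda e^{-\lambda(z-z_0)}.
\]
By \eqref{eq:opt}, this is nonpositive on the support. Hence $q=ve^{-z}\le\lambda/(1-\gamma)$, which is at most $2\lambda$ when $\gamma\le1/2$.

Now let $\gamma=1-\lambda$. On the support $v\le1/\gamma\le2$, so for $z>z_0$ the derivative is at most $\lambda(e^{-(z-z_0)}-e^{-\lambda(z-z_0)})<0$. Thus all equilibrium content has $x=q$ and reach $1$. Let $F$ be the distribution function of quality, which is continuous by Lemma~\ref{lem:sym}(a). Lemma~\ref{lem:eq} gives $F(q)^{P-1}=(1+\gamma)q+\pi$ on the support, and taking $q=0$ shows that $\pi=0$. For the consumed content, $F(q)$ is the maximum of $P$ independent uniform variables. Its expected quality is therefore
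\[
\frac1{1+\gamma}\int_0^1a^{P-1}\cdot Pa^{P-1}\,da=\frac{P}{(2P-1)(1+\gamma)}>\frac14.
\]
This completes the proof. \qed

\end{document}
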